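# CALIBRATED POINTWISE CONFIDENCE SCORES EXIST EXACTLY FOR CLASSES OF FINITE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pointwise confidence score is a lower bound on the probability of a label at a given test point. Without strong assumptions, the true probabilities cannot be bounded tightly. We therefore let the designer replace them by any other probabilities determined by the data generating distribution. We ask only that these be calibrated and as informative as the best member of a hypothesis class $\mathcal H$.

We prove that tight, distribution-free scores of this kind exist if and only if the order that $\mathcal H$ induces on the domain has finite width. In that case isotonic regression provides them. For every other class, including decision stumps on a line, no learner is at once calibrated, competitive with $\mathcal H$, and approximately reproducible on a fresh sample. For $n$ binary features, any two of these properties need $O(\log n)$ examples, while all three need $2^{\Theta(n)}$. We also show that every multicalibration algorithm for an infinite class is, on some distribution, as unstable as a calibrated learner can be.

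## 1 Introduction

Suppose a learnt model reports that a particular patient has a 70% chance of falling ill. We would like this number to estimate something that does not depend on which training sample was drawn. The obvious candidate is the true label probability. Ananthakrishnan, Ben-David and Lechner [1] obtain pointwise bounds on it under local assumptions such as Lipschitzness. They also show that knowing a hypothesis class with small approximation error does not suffice.

A user may need less than the true probability. It could be enough that each point has *some* well-defined probability, which further data would confirm, and that these probabilities are calibrated and useful for classification. We call such an assignment a *reference*. Calibrated and accurate predictors are easy to learn for every class of finite VC dimension, so suitable references might seem plentiful.

Which hypothesis classes allow pointwise confidence scores for some calibrated reference?

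We answer this question for every class.

**Classes of finite width** Write $x\preceq x'$ if every hypothesis that labels $x$ positive also labels $x'$ positive. If this order has finite width, isotonic regression gives an exactly calibrated reference. It comes with tight scores that are valid at all points simultaneously (Section 5).

**All other classes** If the width is infinite, no reference works, however large the sample. The obstruction applies to ordinary learners too. Any learner that is calibrated and competitive with the class on all distributions must, on some distribution, give substantially different probabilities in two independent runs (Section 6). This covers stumps, intervals, linear classifiers, and every class containing one of them.

**Multicalibration** If predictions must also be unbiased on each set in the class, the obstruction extends to every infinite class. Here we find its exact size. The worst-case mean squared difference between two runs tends to $1/8$ as the allowed error tends to zero (Section 6.3).

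We begin with a comparison to earlier results. Proofs are in the appendix.

## 2 Related work

Our starting point is [1], from which we take the no-overestimation requirement and the notion of non-redundancy. That paper also studies *decisiveness*, the stability of a learner's answer under resampling. Its impossibility result concerns the true labelling rule, as do the distribution-free lower bounds of Barber [2] and Lee and Barber [3]. Our lower bound covers the true labelling rule and every calibrated, competitive substitute for it. Gupta et al. [4] give intervals for the label probability conditioned on a learnt, binned score. That target changes when the score is retrained.

**Selective classification:** Pointwise agreement with the target concept or the best hypothesis is studied in [5, 6]. Freund, Mansour and Schapire [7] instead guarantee agreement with a weighted vote of hypotheses. Their vote is a reference in our sense, but it need not be calibrated.

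**Replicability and agreement:** Replicable algorithms [8] use a random seed shared between runs. Topological arguments show that such a seed is needed for learners with *binary* outputs [9], even for approximate agreement [10]. Real-valued outputs escape those results, since the average of many classifiers is stable. Indeed, independently trained regressors often agree [11], and two given forecasters can be reconciled using further data [12]. We show that calibration makes disagreement unavoidable for real-valued outputs as well. Ranjan and Gneiting [13] proved that averaging distinct calibrated forecasts destroys calibration. Our result implies that no subsequent correction can restore it while keeping both accuracy and stability.

**Tools:** We use smooth calibration [14, 15] and multicalibration [16]. The properties of isotonic regression in Lemma 2 are classical [17], and bands for isotonic regression on a line appear in [18]. Lemma 3 is a fixed point argument in the style of Nash and of Knaster, Kuratowski and Mazurkiewicz. Lemma 5 is a variant of the Ramsey argument for unavoidable traces [19].

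## 3 Problem definition

Let $P$ be a distribution over $X\times\{0,1\}$. We take $X$ countable to avoid measurability questions. The lower bounds use finitely many points and hold on any domain. For a nonempty class $\mathcal H\subseteq\{0,1\}^X$, let $\mathrm{opt}(P)=\inf_{h\in\mathcal H}L_P(h)$, where $L_P$ is the zero-one loss.

A **predictor** is a function $p:X\to[0,1]$. We write $p(x,1)=p(x)$ and $p(x,0)=1-p(x)$. Its **calibration error** is
$$\mathrm{cal}_P(p)=\sup_\phi\ \mathbb E_P\big[\phi(p(x))\,(y-p(x))\big],$$
where $\phi$ ranges over the 1-Lipschitz functions from $[0,1]$ to $[-1,1]$. This is at most the usual expected calibration error, so our lower bounds apply to that measure too.

The non-redundancy of $p$ is $\mathbb E\max_y p(x,y)$. Its **shortfall** is the amount by which this falls below the accuracy $1-\mathrm{opt}(P)$ of the class:
$$\mathrm{sh}_P(p)=\big(\mathbb E\min\{p(x),1-p(x)\}-\mathrm{opt}(P)\big)_+ .$$
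If $p$ is exactly calibrated, this is the positive part of the excess error of the classifier that rounds $p$. Writing $\|p-q\|_P=\mathbb E|p(x)-q(x)|$, the definitions give
$$|\mathrm{cal}_P(p)-\mathrm{cal}_P(q)|\le 2\|p-q\|_P,\qquad |\mathrm{sh}_P(p)-\mathrm{sh}_P(q)|\le\|p-q\|_P. \tag{1}$$

All procedures below may be randomized, improper and computationally unbounded.

**Definition 1** (Calibrated confidence score). *A map from samples $S$ of size $m$ to functions $C_S:X\times\{0,1\}\to[0,1]$ is a* calibrated confidence score with slack $\epsilon$ *if every $P$ has a predictor $g_P$, its* reference, *satisfying the following conditions.*

1. *No overestimation: for each $x$, $\Pr_{S\sim P^m}[\exists y:\ C_S(x,y)>g_P(x,y)]\le\epsilon$.*
2. *Tightness: $\mathbb E_{S,x}\,(1-C_S(x,0)-C_S(x,1))_+\le\epsilon$.*
3. *Calibration: $\mathrm{cal}_P(g_P)\le\epsilon$.*
4. *Non-redundancy: $\mathrm{sh}_P(g_P)\le\epsilon$.*

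The reference may depend arbitrarily on $P$, $m$ and $\epsilon$. The true labelling rule always satisfies conditions 3 and 4. The next definition does not mention references at all.

**Definition 2** (Reproducible calibrated learner). *A learner maps samples $S$ of size $m$ to predictors $p_S$. It is a* reproducible calibrated learner with slack $\epsilon$ *if, for every $P$ and two independent runs on $S,S'\sim P^m$,*
$$\mathbb E\,\mathrm{cal}_P(p_S)\le\epsilon,\qquad \mathbb E\,\mathrm{sh}_P(p_S)\le\epsilon,\qquad \mathbb E\,\|p_S-p_{S'}\|_P\le\epsilon .$$

The two runs share no randomness. The **mean predictor** of a learner is $\bar p_P(x)=\mathbb E_{S\sim P^m}\,p_S(x)$.

**Lemma 1.** *If $C$ is a calibrated confidence score with slack $\epsilon$, then $p_S=C_S(\cdot,1)$ is a reproducible calibrated learner with slack $5\epsilon$. Both for this learner and for any reproducible calibrated learner with slack $\epsilon$, every $P$ satisfies $\mathrm{cal}_P(\bar p_P)\le5\epsilon$ and $\mathrm{sh}_P(\bar p_P)\le3\epsilon$.*

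**Example 1.** *Let $P$ be uniform on a large number $N$ of points, with balanced deterministic labels, and let $m\approx N\ln 2$. Consider the learner that repeats the labels it has seen and predicts $1/2$ elsewhere. Each run is nearly calibrated, but two runs differ by $1/2$ on about half of the points. The mean predictor gives probability about $3/4$ to a label that is always correct, so it is not calibrated.*

A learner could avoid this particular distribution by memorizing fewer points. We will see that this only moves the difficulty to another distribution.

## 4 Confidence scores for hypothesis classes

**Definition 3** (Width). *Write $x\preceq x'$ if $h(x)\le h(x')$ for all $h\in\mathcal H$. An* antichain *is a set of pairwise incomparable points. The* width *of $\mathcal H$ is the supremum of the sizes of its finite antichains.*

Thresholds with one orientation have width 1. Allowing both orientations makes every two points incomparable, although the VC dimension is only 2. Our main result is the following characterization.

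**Theorem 1.** *For every class $\mathcal H$, the following are equivalent.*

1. *$\mathcal H$ has finite width.*
2. *For every $\epsilon>0$, there is a calibrated confidence score with slack $\epsilon$.*
3. *For every $\epsilon>0$, there is a reproducible calibrated learner with slack $\epsilon$.*
4. *There is such a score or such a learner with slack $1/1300$.*

The conflict involves all three requirements of Definition 2.

**Observation 1.** *If $\mathcal H$ has VC dimension $d\ge1$, any two of the three inequalities in Definition 2 can be met with $O(d/\epsilon^4)$ examples.*

## 5 Confidence scores under a finite width assumption

Let $\mathcal M$ be the set of predictors that are nondecreasing with respect to $\preceq$. It contains $\mathcal H$. Let $Q_P(f)=\mathbb E_P[f(x)^2-2yf(x)]$, which is the squared loss up to a constant, and let $Q_S$ be its empirical version. Fix a minimizer $g_P$ of $Q_P$ over $\mathcal M$.

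**Lemma 2.** *We have $\mathrm{cal}_P(g_P)=\mathrm{sh}_P(g_P)=0$. Moreover, every $f\in\mathcal M$ satisfies $\mathbb E(f-g_P)^2\le Q_P(f)-Q_P(g_P)$.*

The score reports the least confidence given by any nearly optimal monotone predictor. It is a real-valued form of the rule used in [6].

> **Algorithm 1** Isotonic confidence score
>
> **Input:** sample $S$, tolerance $\eta$, test point $x$, label $y$
>
> $V_S:=\{f\in\mathcal M:\ Q_S(f)\le\inf_{\mathcal M}Q_S+4\eta\}$
>
> **Return** $C_S(x,y)=\inf_{f\in V_S}f(x,y)$

**Theorem 2.** *Let $\mathcal H$ have width $w<\infty$, let $0<\delta\le\epsilon/2$, and set $\eta=\epsilon^3/(4096w)$. With*
$$m=O\big(w^2(w+\log(1/\delta))/\epsilon^6\big)$$
*examples, Algorithm 1 is a calibrated confidence score with slack $\epsilon$. With probability at least $1-\delta$, it satisfies $C_S(x,y)\le g_P(x,y)$ for all $x$ and $y$ simultaneously.*

The true labelling rule is not assumed to be monotone.

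## 6 Confidence scores without finite width

### 6.1 The mean predictor of an arbitrary learner

Fix deterministic labels on $N$ points, and let their probability weights range over the simplex $\Delta_N$. The mean predictor of any learner is a continuous function of the weights. We choose weights that hold all but one of the supported points at the same intermediate confidence, as in Example 1.

**Lemma 3** (Equalization). *Let $f_1,\dots,f_N:\Delta_N\to[0,1]$ be continuous and let $\theta\in(0,1)$. Suppose every $u\in\Delta_N$ has an index $i$ with $f_i(u)<\theta$. Then there are $u\in\Delta_N$ and an index $k$ such that*

- *$f_k(u)<\theta$;*
- *$u_i=0$ for every $i>k$;*
- *$f_i(u)=\theta$ for every $i<k$ with $u_i>0$.*

The hypothesis holds for some labelling, because a small sample cannot describe the labels of many points.

**Lemma 4.** *Let $Z$ be a set of $N$ points, let $0<\gamma\le1/4$, and suppose*
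$$\binom{2N+m}{m}<e^{2\gamma^2N}. \tag{2}$$
*For every learner with sample size $m$ there is a labelling $\ell:Z\to\{0,1\}$ such that every distribution $P$ on the graph of $\ell$ has a point $x\in Z$ with $\bar p_P(x,\ell(x))<1/2+\gamma$.*

*For fixed $m$ and $\gamma$, condition (2) holds for all large $N$. For $\gamma\ge1/12$, it holds whenever $m\le N/1000$.*

Equalized points are underconfident. Calibration can then be restored only by the one exceptional point, and this forces the predictor to be nearly constant.

**Theorem 3.** *Assume (2). For every learner with sample size $m$ there is a distribution $P$ on $Z\times\{0,1\}$, with deterministic labels, for which the following holds. Let $\kappa=\mathrm{cal}_P(\bar p_P)$. Either $\kappa\ge1/4$, or there is a point $z\in Z$ with label 1 such that*
$$\big\|\bar p_P-(\tfrac12-\gamma)\big\|_P\le4\kappa,\qquad P(y=1,\ x\ne z)\le\frac{2\kappa}{\gamma},\qquad \big|P(y=1)-(\tfrac12-\gamma)\big|\le5\kappa .$$

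When $\kappa\ll\gamma\ll1$, a single point carries almost half of the mass and almost all of the positive labels. Yet the mean prediction there is close to $1/2$.

**Corollary 1.** *Suppose $\mathcal H$ realizes all singletons on arbitrarily large finite sets, as intervals and halfplanes do. Let $0<\gamma\le1/4$. If a learner has $\mathrm{cal}_P(\bar p_P)\le\gamma^2$ for all $P$, then some $P$ has $\mathrm{opt}(P)\le2\gamma$ and $\|\bar p_P-\frac12\|_P\le2\gamma$.*

### 6.2 Classes of infinite width

**Definition 4** (Isolated set). *The class $\mathcal H$* isolates *a finite set $Z$ if there is a label $\sigma$ with the following property. For each $z\in Z$, some distribution over hypotheses with $h(z)=\sigma$ gives each other point of $Z$ the label $1-\sigma$ with probability at least $1/2$.*

Stumps isolate every finite subset of the line: choose uniformly between $\mathbb 1[x\le z]$ and $\mathbb 1[x\ge z]$.

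**Theorem 4.** *Suppose $\mathcal H$ isolates $N$ points and $m\le N/1000$. Every learner with sample size $m$ has a distribution $P$ with deterministic labels such that*
$$\mathrm{sh}_P(\bar p_P)+31\,\mathrm{cal}_P(\bar p_P)\ge\tfrac18 . \tag{3}$$
*Hence no calibrated confidence score or reproducible calibrated learner with sample size $m$ has slack $1/1300$.*

**Lemma 5.** *If $\mathcal H$ has infinite width, then for every $N$ there are $N$ points, arranged in a sequence, on which $\mathcal H$ realizes one of the following:*

- *all singletons;*
- *all complements of singletons;*
- *all nonempty prefixes and all nonempty suffixes.*

*In each case $\mathcal H$ isolates these points.*

Together with Theorem 2, these results prove Theorem 1. Theorem 4 also gives strong bounds for finite classes.

**Corollary 2.** *Let $X=\{0,1\}^n$, and let $\mathcal H$ consist of the $n$ coordinate functions. For each fixed $\epsilon\le1/1300$, the sample size needed in Definition 1 or Definition 2 is $2^{\Theta(n)}$. Any two of the requirements in Definition 2 can be met with $O(\log n)$ examples.*

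Our hard distributions are discrete. For learners with Lipschitz outputs, they can be given densities.

**Observation 2.** *Let $\mathcal H$ contain the stumps on $\mathbb R^d$, and suppose a learner always outputs a $\lambda$-Lipschitz predictor, where $\lambda$ may depend on $m$. For every $c<1/8$, some $P$ whose marginal has a density satisfies (3) with $c$ in place of $1/8$.*

We make no claim about discontinuous predictors under a promise that the marginal has no atoms. Also, Lemma 5 uses Ramsey's theorem, so our bounds do not determine the sample complexity of every class of finite width.

### 6.3 Additional requirement: unbiased predictions on groups

Regard each $h\in\mathcal H$ as a group of points, and let
$$\mathrm{bias}_P(p)=\sup_{h\in\mathcal H}\big|\mathbb E[h(x)(y-p(x))]\big|.$$
Multicalibration with respect to $\mathcal H$ and the whole domain implies small bias and small calibration error.

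**Theorem 5.** *Let $\mathcal H$ be any infinite class. Suppose a learner satisfies $\mathbb E\,\mathrm{cal}_P(p_S)\le\epsilon$ and $\mathbb E\,\mathrm{bias}_P(p_S)\le\epsilon$ for all $P$. Then, whatever its sample size,*
$$\frac18-5\epsilon\ \le\ \sup_P\ \mathbb E_{S,S',x}\big(p_S(x)-p_{S'}(x)\big)^2\ \le\ \frac18+2\epsilon .$$
*The upper bound uses only calibration.*

The class must be infinite here. A finite class partitions $X$ into finitely many cells, and the learner can estimate the label frequency of each.

## Appendix

### Useful facts

We use Hoeffding's inequality and the following standard results.

- **Brouwer's theorem.** Every continuous map from $\Delta_N$ to itself has a fixed point.
- **Ramsey's theorem.** For all $c$ and $N$, every colouring of the triples of a sufficiently large set with $c$ colours is constant on the triples of some $N$-element subset.
- **Dilworth's theorem** [20]. A partial order of finite width $w$, finite or infinite, is a union of $w$ chains. This applies to $\preceq$ after identifying equivalent points.
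- **Uniform convergence** [21, Theorem 6.8]. For a family of sets of VC dimension $d$, a sample of size $O((d+\log(1/\delta))/\eta^2)$ estimates all their probabilities within $\eta$, with probability at least $1-\delta$.

### Problem definition

*Proof of Lemma 1.* If neither label is overestimated at $x$, then
$$0\le g_P(x)-C_S(x,1)\le1-C_S(x,0)-C_S(x,1).$$
Thus $\mathbb E\|p_S-g_P\|_P\le2\epsilon$. By (1) and the triangle inequality, the three quantities in Definition 2 are at most $5\epsilon$, $3\epsilon$ and $4\epsilon$. Jensen's inequality gives $\|\bar p_P-g_P\|_P\le2\epsilon$, and (1) then gives the bounds for $\bar p_P$.

For a learner with slack $\epsilon$, Jensen's inequality gives $\mathbb E\|p_S-\bar p_P\|_P\le\epsilon$. Hence $\mathrm{cal}_P(\bar p_P)\le3\epsilon$ and $\mathrm{sh}_P(\bar p_P)\le2\epsilon$. □

### Confidence scores for hypothesis classes

*Proof of Theorem 1.* Theorem 2 gives $1\Rightarrow2$, and Lemma 1 gives $2\Rightarrow3$. The implication $3\Rightarrow4$ is immediate. If the width is infinite, Lemma 5 provides isolated sets of every size. Theorem 4 then excludes every sample size, so $4\Rightarrow1$. □

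*Proof of Observation 1.* Empirical risk minimization on $O(d/\epsilon^2)$ examples has expected excess error at most $\epsilon/2$.

*Without calibration.* Average $T=\lceil1/\epsilon^2\rceil$ independent empirical risk minimizers. The variance at each point is at most $1/(4T)$, so two runs have expected distance at most $\epsilon$. Also $\min\{p,1-p\}\le|p-y|$, and $\mathbb E_P|p-y|$ is the average error of the $T$ hypotheses. This bounds the shortfall.

*Without reproducibility.* Learn one hypothesis $h$. Use $O(1/\epsilon^2)$ fresh examples to estimate the label frequency in each of its two cells. The result is within $\epsilon/2$ of $q=\mathbb E[y\mid h(x)]$ in expected distance. The predictor $q$ is exactly calibrated, and $\mathbb E\min\{q,1-q\}\le L_P(h)$. Apply (1).

*Without the shortfall bound.* Output the empirical frequency of label 1 everywhere. □

### Finite width

*Proof of Lemma 2.* A minimizer $g=g_P$ exists because $\mathcal M$ is compact and $Q_P$ is continuous under pointwise convergence. Clipping to $[0,1]$ preserves monotonicity and does not increase squared loss. So $g$ also minimizes $Q_P$ over all bounded monotone functions.

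For Lipschitz $\phi$, the function $g+t\phi(g)$ is monotone for all small $|t|$. Differentiating at $t=0$ gives $\mathbb E[\phi(g)(y-g)]=0$. Thus $g$ is exactly calibrated, and in particular $\mathbb Ey=\mathbb Eg$.

For $h\in\mathcal H$ and $t>0$, the function $g+th$ is monotone. Hence $\mathbb E[hy]\le\mathbb E[hg]$, and
$$L_P(h)=\mathbb E[y+h-2hy]\ge\mathbb E[g+h-2hg]\ge\mathbb E\min\{g,1-g\}.$$
So the shortfall is zero.

Finally, convexity of $\mathcal M$ gives $\mathbb E[(f-g)(y-g)]\le0$ for $f\in\mathcal M$. Therefore
$$Q_P(f)-Q_P(g)=\mathbb E(f-g)^2-2\mathbb E[(f-g)(y-g)]\ge\mathbb E(f-g)^2.\qquad\square$$

*Proof of Theorem 2.* A set shattered by the upward closed subsets of $X$ is an antichain, so these subsets have VC dimension at most $w$. With probability at least $1-\delta$, the sample therefore estimates $P(U\times\{y\})$ within $\eta$ for every upward closed $U$ and both labels $y$. Assume this event.

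For $f\in\mathcal M$, put $U_t=\{f>t\}$. Then
$$Q_P(f)=2\int_0^1\Big(t\,P(U_t\times\{0\})-(1-t)\,P(U_t\times\{1\})\Big)\,dt .$$
Hence $|Q_S(f)-Q_P(f)|\le2\eta$. It follows that $g=g_P$ belongs to $V_S$, which proves simultaneous validity. By Lemma 2, every $f\in V_S$ has $\mathbb E(f-g)^2\le8\eta$.

Let $f^+$ and $f^-$ be the pointwise supremum and infimum of $V_S$, and let $\alpha=\epsilon/8$. Fix $t\in[0,1]$. For each $f\in V_S$, the set $\{g\le t,\ f>t+\alpha\}$ has mass at most $8\eta/\alpha^2$. On any one chain, these sets are nested as $f$ varies. Their union on that chain thus has mass at most $8\eta/\alpha^2$ too. By Dilworth's theorem,
$$P(g\le t,\ f^+>t+\alpha)\le8w\eta/\alpha^2=\epsilon/8 .$$
Integrating over $t$ gives $\mathbb E(f^+-g-\alpha)_+\le\epsilon/8$, so $\mathbb E(f^+-g)\le\epsilon/4$. Symmetrically, $\mathbb E(g-f^-)\le\epsilon/4$.

Since $1-C_S(x,0)-C_S(x,1)=f^+(x)-f^-(x)$, the expectation in the tightness condition is at most $\epsilon/2+\delta\le\epsilon$. Lemma 2 supplies conditions 3 and 4. □

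### The mean predictor

*Proof of Lemma 3.* For an integer $M\ge2$, define $T_M:\Delta_N\to\Delta_N$ by
$$T_M(u)_i=\frac{M^{-i}\,(\theta-f_i(u))_+}{\sum_jM^{-j}\,(\theta-f_j(u))_+}.$$
The denominator is positive by assumption. So $T_M$ is continuous and has a fixed point $u^M$. Pass to a subsequence along which $u^M\to u$ as $M\to\infty$. Let $k$ be the least index with $f_k(u)<\theta$, and put $c=(\theta-f_k(u))/2$.

For large $M$ in the subsequence, the denominator at $u^M$ is at least $cM^{-k}$. If $i>k$, then $u_i^M\le M^{k-i}/c\to0$, so $u_i=0$.

If $i<k$ and $u_i>0$, then $u_i^M>0$ for large $M$. The fixed point equation forces $f_i(u^M)<\theta$, and hence $f_i(u)\le\theta$. Minimality of $k$ gives equality. □

*Proof of Lemma 4.* For a multiset $T$ of $m$ elements of $Z\times\{0,1\}$, let $q_T$ be the learner's output averaged over its internal randomness and over the orderings of $T$. There are at most $\binom{2N+m}{m}$ such multisets. For every $P$ on $Z\times\{0,1\}$, the predictor $\bar p_P$ is a convex combination of the $q_T$.

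Choose $\ell$ uniformly at random. For fixed $T$, the variables $q_T(x,\ell(x))$, for $x\in Z$, are independent, lie in $[0,1]$, and have mean $1/2$. By Hoeffding's inequality, their average is at least $1/2+\gamma$ with probability at most $e^{-2\gamma^2N}$.

By (2), some $\ell$ makes this average smaller than $1/2+\gamma$ for every $T$. The same then holds for every $\bar p_P$, which proves the first claim.

For fixed $m$, the left side of (2) is polynomial in $N$. If $1\le m\le N/1000$, its logarithm is at most
$$m\ln\frac{e(2N+m)}m\le\frac{N}{1000}\ln(2001e)<\frac N{72}.$$
This gives (2) for $\gamma\ge1/12$. □

*Proof of Theorem 3.* Take $\ell$ from Lemma 4. List $Z$ as $x_1,\dots,x_N$, with all points labelled 0 first. For $u\in\Delta_N$, let $P_u$ give weight $u_i$ to $(x_i,\ell(x_i))$, and set
$$f_i(u)=\bar p_{P_u}(x_i,\ell(x_i)).$$
Each $f_i$ is a polynomial in $u$. Lemma 3, with $\theta=1/2+\gamma$, provides $u$ and $k$. Write $P=P_u$, $z=x_k$, $\bar p=\bar p_P$ and $\beta=1/2-\gamma\ge1/4$.

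Suppose $\ell(z)=0$. No point after $z$ has positive weight, so every supported point has label 0 and satisfies $\bar p\ge\beta$. The test function $\phi=-1$ gives $\kappa\ge1/4$.

Now suppose $\ell(z)=1$. On the support of $P$:

- points with label 0 have $\bar p=\beta$;
- points with label 1 other than $z$ have $\bar p=1-\beta$;
- the point $z$ has $\bar p<1-\beta$.

Use the test function $\phi(t)=|t-\beta|$. It vanishes at the points with label 0, while $y-\bar p\ge\beta$ at the points with label 1. Therefore
$$\kappa\ge\beta\,\|\bar p-\beta\|_P,$$
which gives the first inequality.

At each supported point with label 1 other than $z$, we have $|\bar p-\beta|=2\gamma$. These points thus have total mass at most $4\kappa/(2\gamma)$, which is the second inequality.

Finally, the tests $\phi=\pm1$ give $|\mathbb Ey-\mathbb E\bar p|\le\kappa$. Combined with the first inequality, this gives the third. □

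*Proof of Corollary 1.* Apply Theorem 3 to a large enough set on which all singletons are realized. Since $\kappa\le\gamma^2<1/4$, the second alternative holds. The singleton at $z$ has error at most $2\gamma$. Also $\|\bar p_P-\frac12\|_P\le\gamma+4\gamma^2\le2\gamma$. □

### Infinite width

*Proof of Theorem 4.* All our definitions are symmetric under exchanging the labels, so assume $\sigma=1$. Apply Theorem 3 to the isolated set with $\gamma=1/12$. If $\kappa\ge1/4$, then (3) holds.

Otherwise, draw a hypothesis from the distribution that isolates $z$. It is correct at $z$, and it errs on each point labelled 0 with probability at most $1/2$. Hence
$$\mathrm{opt}(P)\le P(y=1,\ x\ne z)+\tfrac12P(y=0)\le24\kappa+\tfrac12\big(\tfrac7{12}+5\kappa\big).$$
On the other hand,
$$\mathbb E\min\{\bar p_P,1-\bar p_P\}\ge\tfrac5{12}-4\kappa .$$
Subtracting gives $\mathrm{sh}_P(\bar p_P)\ge\frac18-30.5\kappa$, which proves (3).

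By Lemma 1, a score or learner with slack $\epsilon$ must therefore satisfy $3\epsilon+155\epsilon\ge1/8$. Thus $\epsilon\ge1/1264>1/1300$. □

*Proof of Lemma 5.* Number the points of a large antichain. For distinct points $a,b$, fix $h_{a,b}\in\mathcal H$ with $h_{a,b}(a)=1$ and $h_{a,b}(b)=0$. Colour each increasing triple by the six values $h_{a,b}(c)$, where $(a,b,c)$ runs over its permutations. By Ramsey's theorem, there are $N+2$ points whose triples all have one colour. Renumber them $0,\dots,N+1$ in order, and let $Z=\{1,\dots,N\}$.

There are bits $\alpha_1,\alpha_2,\alpha_3$ such that, for all $i<j$, the hypothesis $h_{i,j}$ equals $\alpha_1$ before $i$, equals $\alpha_2$ strictly between $i$ and $j$, and equals $\alpha_3$ after $j$. For $z\in Z$, consider restrictions to $Z$.

- If $\alpha_2=0$ and $\alpha_1=0$, then $h_{z,N+1}$ is the singleton at $z$.
- If $\alpha_2=0$ and $\alpha_1=1$, then $h_{z,N+1}$ is the prefix ending at $z$.
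- If $\alpha_2=1$ and $\alpha_3=1$, then $h_{0,z}$ is the complement of the singleton at $z$.
- If $\alpha_2=1$ and $\alpha_3=0$, then $h_{0,z+1}$ is the prefix ending at $z$.

So we obtain singletons, their complements, or prefixes. The same argument with the order reversed gives singletons, their complements, or suffixes. One of the three alternatives therefore holds.

Singletons isolate $Z$ with $\sigma=1$, and their complements isolate it with $\sigma=0$. In the remaining case, choose uniformly between the prefix ending at $z$ and the suffix starting at $z$. □

*Proof of Corollary 2.* The width is at most $2^n$, so Theorem 2 and Lemma 1 give the upper bound. The VC dimension is at most $\log_2n$, so Observation 1 gives the last statement.

For the lower bound, let $k=\lfloor n/4\rfloor$. By Hoeffding's inequality, a random word in $\{1,2,3,4\}^k$ agrees with a fixed word in more than $k/2$ positions with probability at most $e^{-k/8}$. A maximal family of words with pairwise agreement at most $k/2$ thus has at least $e^{k/8}$ members.

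Encode each symbol by a unit vector in $\{0,1\}^4$, and pad with zeros. For an encoded word $z$, choose uniformly one of its $k$ coordinates that equal 1. Every other encoded word is 0 at that coordinate with probability at least $1/2$. The family is therefore isolated, and Theorem 4 applies. □

*Proof of Observation 2.* Take $N\ge1000m$ consecutive integer points on the first coordinate axis. Stumps with half-integer thresholds isolate them. Define a new learner that adds independent uniform noise from a ball of radius $r<1/2$ to its sample points and then runs the given learner. Apply Theorem 4 to this learner and these stumps, obtaining $P$. Let $P^r$ be $P$ with the same noise added.

The mean predictor of the given learner under $P^r$ is that of the new learner under $P$, and it is $\lambda$-Lipschitz. Passing from $P$ to $P^r$ changes its calibration error by at most $2\lambda r$, and changes $\mathbb E\min\{\bar p,1-\bar p\}$ by at most $\lambda r$. The errors of the chosen stumps do not change. So the left side of (3) under $P^r$ is at least $1/8-63\lambda r$. Choose $r$ small enough. □

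### Unbiased predictions on groups

*Proof of Theorem 5.* Write $\bar p=\bar p_P$. Since the test example is independent of $S$, expanding the square gives
$$\tfrac12\,\mathbb E(p_S-p_{S'})^2=\mathbb E\big[(\bar p-\tfrac12)(y-\bar p)\big]-\mathbb E\big[(p_S-\tfrac12)(y-p_S)\big]. \tag{4}$$
The last expectation has absolute value at most $\epsilon$, by the tests $\phi(t)=\pm(t-\frac12)$. Also $(t-\frac12)(y-t)\le1/16$ for all $t$ and $y\in\{0,1\}$. This proves the upper bound.

For the lower bound, we first find $N\ge1000m$ points on which every singleton indicator is a difference of two members of $\mathcal H\cup\{\mathbf 0,\mathbf 1\}$. If the width is infinite, Lemma 5 provides such points.

Suppose the width is finite. As $\mathcal H$ is infinite, there are infinitely many inequivalent points. Dilworth's theorem then gives a strict chain $x_1\prec\dots\prec x_N$. A hypothesis separating $x_{i-1}$ from $x_i$ restricts to the suffix starting at $x_i$. Differences of these suffixes and the two constants give all singletons.

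Apply Lemmas 4 and 3 to these points, as in the proof of Theorem 3, with $\gamma=1/4$. We obtain $P$ and $z$ such that $\bar p(x,\ell(x))=3/4$ at every supported point $x\ne z$, while $\bar p(z,\ell(z))<3/4$.

By linearity, $|\mathbb E[h(y-\bar p)]|\le\epsilon$ for every $h\in\mathcal H$. Calibration gives the same bound for $h=\mathbf 1$. Hence
$$P_X(z)\,|\ell(z)-\bar p(z)|\le2\epsilon,\qquad\text{and so}\qquad P_X(z)\le8\epsilon .$$
The function $(\bar p-\frac12)(y-\bar p)$ equals $1/16$ at every supported point other than $z$. The contribution of $z$ to its expectation is at least $-\epsilon$. By (4),
$$\tfrac12\,\mathbb E(p_S-p_{S'})^2\ \ge\ \frac{1-8\epsilon}{16}-2\epsilon\ =\ \frac1{16}-\frac{5\epsilon}2.\qquad\square$$
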